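# A HALPERN-TYPE ITERATION FOR CONSTRAINED LEAST SQUARES CAN BE FASTER THAN DYKSTRA'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

A regularized least squares problem over the intersection of $N$ closed convex sets in a Hilbert space is considered. The cyclic iteration of Reich and Xu, with steps $c/(n+n_0)$ and $c$ sufficiently large, is compared with Dykstra's algorithm. If a Lagrange multiplier exists, their squared errors are shown to be $O(1/n)$ and $O(n^{-\sin(\pi/N)})$, respectively. For $N\ge3$ and in infinite dimensions, the second exponent cannot be raised to $1$, and it is optimal within a factor of $\sqrt2$. Dykstra's algorithm can then be polynomially slower, both in norm and in objective value. For $N=2$, the Reich–Xu iteration is never faster in order of objective error.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be bounded and linear, and let $b\in H$ and $\varepsilon>0$. Given $N\ge2$ closed convex sets $C_1,\dots,C_N$ with nonempty intersection $C$, we study the problem

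$$\min_{x\in C}f(x):=\frac12\|Ax-b\|^2+\frac\varepsilon2\|x\|^2.\tag{1.1}$$

Write $x_\varepsilon$ for its solution and $f^*=f(x_\varepsilon)$. Put $B=A^*A+\varepsilon I$ and $a=B^{-1}A^*b$. We assume throughout that the unconstrained minimizer $a$ does not lie in $C$. Indices of sets are read modulo $N$.

Let $P_i$ be the projection onto $C_i$. Following Halpern [10] and Bauschke [3], Reich and Xu [11, Corollary 3.8] proved the norm convergence to $x_\varepsilon$ of

$$x_n=(I-\alpha_nB)P_nx_{n-1}+\alpha_nA^*b,\qquad n\ge1,\tag{1.2}$$

for any $x_0$. We always use the steps $\alpha_n=c/(n+n_0)$, where $c>0$ and $n_0\ge0$.

The classical alternative is Dykstra's algorithm [5, 8]. Let $Q_i$ be the projection onto $C_i$ for the inner product $\langle B\cdot,\cdot\rangle$; thus $Q_i=P_i$ if $A=0$ or $A=I$. Starting from $z_0=a$ and $q_n=0$ for $n\le0$, it computes

$$z_n=Q_n(z_{n-1}+q_{n-N}),\qquad q_n=z_{n-1}+q_{n-N}-z_n.\tag{1.3}$$

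Again $z_n\to x_\varepsilon$. Algorithm (1.3) stores $N$ corrections, has no vanishing steps, and converges linearly for half-spaces [7]. One may therefore expect it to be the faster method. We ask: *can (1.2) converge at a higher order than (1.3) on the same problem?*

The answer depends on $N$. Put

$$s_N=\sin\frac\pi N,\qquad r_N=s_N\sqrt{\frac2{1+s_N^2}},\tag{1.4}$$

so that $r_N<1$ for $N\ge3$, and $r_N\to0$. In Section 2, we bound the errors of (1.2) for $c\varepsilon>1/2$, with no regularity assumption on the sets. For $c\varepsilon>1$, the order obtained for the objective error cannot be improved on any problem. In Section 3, we show that (1.3) obeys the same bounds if $N=2$, and we obtain a weaker bound, involving $s_N$, for every $N$.

Our main result, Theorem 4.3, shows that such a loss does occur. If $N\ge3$, $H$ is infinite dimensional, and $s>r_N$, there are sets for which the squared error of (1.3) decays more slowly than $n^{-s}$, while that of (1.2), with $c\varepsilon>1/2$, is $O(1/n)$. (Earlier rates for the two methods are discussed in Remarks 2.3 and 3.4.)

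## 2. Behavior of $\{x_n\}$

Let $g=B(a-x_\varepsilon)\ne0$. Then

$$f(x_\varepsilon+e)-f^*=\tfrac12\langle Be,e\rangle-\langle g,e\rangle.\tag{2.1}$$

Put $\sigma_i(v)=\sup_{x\in C_i}\langle v,x-x_\varepsilon\rangle\ge0$. The duality gap of $\mu=(\mu_1,\dots,\mu_N)\in H^N$ is

$$\Gamma(\mu)=\frac12\Big\|B^{-1/2}\Big(g-\sum_i\mu_i\Big)\Big\|^2+\sum_i\sigma_i(\mu_i).$$

A *Lagrange multiplier* is a zero of $\Gamma$, that is, a decomposition of $g$ into vectors normal to the sets $C_i$ at $x_\varepsilon$. Since there may be none, we measure the difficulty of (1.1) by the Tikhonov regularization of $\Gamma$:

$$m(t)=\inf_{\mu\in H^N}\Big\{\Gamma(\mu)+\frac t2\|\mu\|^2\Big\},\qquad m_k=m(1/k).\tag{2.2}$$

The letter $K$ denotes positive constants which may change from line to line.

**LEMMA 2.1.** (i) *The function $m(t)$ is nondecreasing, $m(t)/t$ is nonincreasing, and $1/k\le Km_k$. If a Lagrange multiplier exists, then $m(t)=O(t)$.*

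(ii) *Let $\theta>1$, and let $X_k,\eta_k\ge0$ satisfy $X_{k+1}\le(1-\theta/k)X_k+\eta_km_k/k$ for large $k$. Then $\limsup X_k/m_k\le(\theta-1)^{-1}\limsup\eta_k$.*

*Proof.* Part (i) follows from (2.2), since $\Gamma\ge0$ and since $g\ne0$ gives $m(1)>0$. By (i), $m_k\le(1+1/k)m_{k+1}$. Hence

$$\frac{X_{k+1}}{m_{k+1}}\le\Big(1-\frac{\theta-1}k\Big)\frac{X_k}{m_k}+\Big(1+\frac1k\Big)\frac{\eta_k}k,$$

and (ii) follows because $\sum1/k=\infty$. □

**THEOREM 2.2.** *The sequence (1.2) has the following properties:*

(i) *if $c\varepsilon>1/2$, then $\|x_n-x_\varepsilon\|^2+|f(x_n)-f^*|=O(m(1/n))$;*

(ii) *if $c\varepsilon>1$, then $\limsup_n|f(x_n)-f^*|/m(1/n)>0$.*

*Proof.* Let $y_n=P_nx_{n-1}$. For the $k$th cycle, put $e_i=y_{kN+i}-x_\varepsilon$ for $0\le i\le N$ and, for $1\le i\le N$,

$$d_i=e_i-e_{i-1},\quad\beta_i=\alpha_{kN+i-1},\quad\tau_k=\sum_i\beta_i,\quad\lambda_i^k=\frac{x_{kN+i-1}-y_{kN+i}}{\tau_k}.$$

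Then $\tau_k=c/k+O(k^{-2})$ and

$$d_i=\beta_i(g-Be_{i-1})-\tau_k\lambda_i^k,\qquad\sigma_i(\lambda_i^k)=\langle\lambda_i^k,e_i\rangle.\tag{2.3}$$

Set $E_k=\|e_0\|^2$, $U_k=\sum_i\|d_i\|^2$, and $S_k=\sum_i\sigma_i(\lambda_i^k)$. Pairing (2.3) with $2e_i$ and summing gives

$$E_{k+1}-E_k+U_k+2\tau_kS_k=2\sum_i\beta_i\langle g-Be_{i-1},e_i\rangle.\tag{2.4}$$

Fix $\theta\in(1,2c\varepsilon)$ and let $k$ be large. We proceed in four steps.

(1) We show that $E_k=O(m_k)$. Since $\|e_i-e_0\|^2\le NU_k$,

$$\sum_i\beta_i\langle Be_{i-1},e_i\rangle\ge\varepsilon\tau_kE_k-K\tau_k\big(\sqrt{U_kE_k}+U_k\big).\tag{2.5}$$

Choose $\mu$ with $\Gamma(\mu)+\|\mu\|^2/(2k)\le2m_k$. Using $\|g\|^2\le Kkm_k$, we get

$$\begin{aligned}\sum_i\beta_i\langle g,e_i\rangle&\le\tau_k\Big\langle g-\sum_i\mu_i,e_0\Big\rangle+\sum_i\langle\beta_ig-\tau_k\mu_i,e_i-e_0\rangle+\tau_k\sum_i\sigma_i(\mu_i)\\&\le K\tau_k\big(\sqrt{m_kE_k}+\sqrt{km_kU_k}+m_k\big).\end{aligned}$$

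Young's inequality now turns (2.4) into

$$E_{k+1}+\tfrac12U_k+2\tau_kS_k\le(1-\theta/k)E_k+Km_k/k.\tag{2.6}$$

By Lemma 2.1, $E_k=O(m_k)$. In view of (2.6), $\{y_n\}$ is bounded.

(2) We show that $D_k:=e_N-e_0$ satisfies $k^2\|D_k\|^2=O(m_k)$. Mark the quantities of cycle $k+1$ by primes, and put $\Delta_i=e_i'-e_i$. Thus $\Delta_0=D_k$ and $\Delta_N=D_{k+1}$. Subtract $1-1/k$ times (2.3) from its primed version. As $\beta_i'-(1-1/k)\beta_i=O(k^{-3})$, we obtain

$$\Delta_i-\Delta_{i-1}+\frac{d_i}k=-\beta_i'B\Delta_{i-1}+O(k^{-3})-\Big[\tau_{k+1}\lambda_i^{k+1}-\Big(1-\frac1k\Big)\tau_k\lambda_i^k\Big].$$

By monotonicity of the normal cone, the bracket has a nonnegative inner product with $\Delta_i$. Let $V=\sum_i\|\Delta_i-\Delta_{i-1}\|^2$, and note that $\sum_i\langle d_i,\Delta_i\rangle\ge\|D_k\|^2-K\sqrt{U_kV}$. Pair with $2\Delta_i$, sum, and estimate the term containing $B$ as in (2.5). This gives

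$$\begin{aligned}\|D_{k+1}\|^2+V\le{}&\Big(1-\frac2k-2\varepsilon\tau_{k+1}\Big)\|D_k\|^2+\frac Kk\sqrt V\big(\sqrt{U_k}+\|D_k\|+\sqrt V\big)\\&+Kk^{-3}\big(\|D_k\|+\sqrt V\big).\end{aligned}$$

By Young's inequality,

$$\|D_{k+1}\|^2\le\Big(1-\frac{2+\theta}k\Big)\|D_k\|^2+Kk^{-2}(U_k+k^{-2}).$$

Thus $R_k=k^2\|D_k\|^2$ satisfies $R_{k+1}\le(1-\theta/k)R_k+K_1(U_k+k^{-2})$ for some $K_1$. Add $2K_1$ times (2.6) and apply Lemma 2.1 to $R_k+2K_1E_k$. It follows that $R_k=O(m_k)$.

(3) Steps (1) and (2) give $|E_{k+1}-E_k|=O(m_k/k)$. By (2.6), $U_k=O(m_k/k)$ and $S_k=O(m_k)$. Since $x_n-y_n=O(1/n)$,

$$\|x_n-y_{kN}\|+\|y_n-y_{kN}\|=O\big(\sqrt{m_k/k}\big)=O(m_k),\qquad kN\le n\le kN+N.\tag{2.7}$$

Now (2.4) yields $\langle g,e_0\rangle=O(m_k)$. Part (i) follows from (2.1), (2.7), and Lemma 2.1(i).

(4) Let $c\varepsilon>1$, and suppose that $f(x_n)-f^*=o(m(1/n))$. The vector $\hat e=x_{kN+i-1}-x_\varepsilon$ equals both $e_i+\tau_k\lambda_i^k$ and $e_{i-1}+\beta_i(g-Be_{i-1})$. Hence

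$$\|e_i\|^2+\tau_k^2\|\lambda_i^k\|^2+2\tau_k\sigma_i(\lambda_i^k)=\|\hat e\|^2\le\|e_{i-1}\|^2+2\beta_i\langle g-Be_{i-1},\hat e\rangle.$$

By (2.1), (2.7), and our supposition, the last inner product is $-\frac12\langle Be_0,e_0\rangle+o(m_k)$. Summation over $i$ gives

$$E_{k+1}+\tau_k^2\|\lambda^k\|^2+2\tau_kS_k\le(1-c\varepsilon/k)E_k+o(m_k/k).$$

Therefore $E_k=o(m_k)$ by Lemma 2.1, and then

$$\sum_{j=k}^{2k-1}\tau_j\big(\tau_j\|\lambda^j\|^2+S_j\big)=o(m_k).$$

Let $\mu$ be the mean of $\lambda^k,\dots,\lambda^{2k-1}$ with weights $\tau_j$. The sum of these weights tends to $c\log2$. By convexity, $\|\mu\|^2/k+\sum_i\sigma_i(\mu_i)=o(m_k)$. Summing (2.3) over the same cycles gives $g-\sum_i\mu_i=o(\sqrt{m_k})$. Thus (2.2) implies $m_k=o(m_k)$, a contradiction. □

*Remark 2.3.* By Fenchel duality, $m(t)$ is the error of the quadratic penalty method:

$$m(t)=f^*-\min_{x\in H}\Big\{f(x)+\frac1{2t}\sum_id(x,C_i)^2\Big\}.$$

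In particular, $m(t)\to0$ as $t\downarrow0$. Since $f^*-f(x)\le\|g\|\,d(x,C)$, a bound $d(x,C)\le K\max_id(x,C_i)^\gamma$ on bounded sets, with $0<\gamma\le1$, gives $m(t)=O(t^{\gamma/(2-\gamma)})$. Rates for Halpern iterations under such Hölder error bounds are due to Barros, Guigues, Behling, and Santos [2]. Wang and Bertsekas [14] treat related iterations under linear regularity. Theorem 2.2 needs no error bound, and its lower estimate applies to each individual problem. Step (2) refines the comparison of consecutive cycles used in [11].

## 3. Dykstra's algorithm

Passing to the inner product $\langle B\cdot,\cdot\rangle$ replaces $\Gamma(\mu)$ by $\Gamma(B\mu_1,\dots,B\mu_N)$. It changes norms and $m$ only by factors depending on $\varepsilon$ and $\|A\|$. In the lemmas and proofs of this section, we therefore take $B=I$. From (1.3),

$$z_n=a-\sum_{j=n-N+1}^nq_j,\qquad\sigma_n(q_n)=\langle q_n,z_n-x_\varepsilon\rangle.\tag{3.1}$$

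The value of $\Gamma$ at the $N$ latest corrections is thus

$$\gamma_n=\frac12\|z_n-x_\varepsilon\|^2+\sum_{j=n-N+1}^n\sigma_j(q_j).$$

Two lemmas are required. The first is the known descent property of (1.3); see Gaffke and Mathar [9]. The second uses the inverse of the cyclic difference operator, whose skew part also appears in the work of Alwadani, Bauschke, Revalski, and Wang [1].

**LEMMA 3.1.** *For $n\ge1$, $\gamma_{n-1}-\gamma_n\ge\frac12\|z_n-z_{n-1}\|^2$.*

*Proof.* We have $\sigma_n(q_{n-N})-\sigma_n(q_n)\ge\langle q_{n-N}-q_n,z_n-x_\varepsilon\rangle$. Substitute $q_{n-N}-q_n=z_n-z_{n-1}$ and expand the squares. □

For $w,d\in H^N$, write $[w,d]=\sum_{i<j}\langle w_i,d_j\rangle$.

**LEMMA 3.2.** *If $\sum_iw_i=\sum_id_i=0$ and $s=s_N$, then*

$$s[w,d]+\tfrac12\langle w,d\rangle\le\sqrt{(1-s)/2}\,\|w\|\,\|d\|.$$

*Proof.* Let $p_i=\sum_{j>i}d_j$. Then $d_i=p_{i-1}-p_i$ cyclically, and the left side is $\langle w,sp+d/2\rangle$. Apply the discrete Fourier transform in the complexification of $H$. The constant mode of $w$ vanishes. For $1\le l<N$, the $l$th mode of $sp+d/2$ is that of $d$ multiplied by $\frac12(1-s+\mathrm is\cot(\pi l/N))$. The squared modulus of this number is at most $\frac14((1-s)^2+1-s^2)=(1-s)/2$. □

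**THEOREM 3.3.** *There is a constant $K$, depending only on $N$, $\varepsilon$, and $\|A\|$, such that*

$$\|z_n-x_\varepsilon\|^2\le K\,m(n^{-s_N}),\qquad n\ge1.\tag{3.2}$$

*If $N=2$, then also $|f(z_n)-f^*|=O(m(1/n))$.*

*Proof.* In steps (1) to (3), $s=s_N$ and all constants depend only on $N$. Let $\lambda^k=(q_{(k-1)N+1},\dots,q_{kN})$. Fix $\mu$ with $\Gamma(\mu)<\infty$, and put

$$\delta_k=\Gamma(\lambda^k)-\Gamma(\mu),\qquad h_k=\sum_i(\lambda_i^k-\mu_i),\qquad\bar h_k=\frac1N(h_k,\dots,h_k),$$

$$w^k=\lambda^k-\mu-\bar h_k,\qquad\rho_k=[w^k,\bar h_k].$$

For a given $k\ge1$, let $d=\lambda^k-\lambda^{k-1}$ and $\tilde d=w^k-w^{k-1}$. The components of $w^k$ sum to zero, as do those of $\tilde d$, and $\|\tilde d\|\le\|d\|$. By Lemma 3.1, $\delta_k-\delta_{k-1}\le-\frac12\|d\|^2$.

(1) We estimate $\delta_k$. With $e=z_{kN}-x_\varepsilon$, we have $g-\sum_i\mu_i=e+h_k$ and $z_{(k-1)N+i}-x_\varepsilon=e+\sum_{j>i}d_j$. Hence (3.1) gives

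$$\begin{aligned}\delta_k&\le\tfrac12\|e\|^2-\tfrac12\|e+h_k\|^2+\sum_i\Big\langle\lambda_i^k-\mu_i,\,e+\sum_{j>i}d_j\Big\rangle\\&=-\tfrac12\|h_k\|^2+[\lambda^k-\mu,d].\end{aligned}\tag{3.3}$$

By bilinearity,

$$[\lambda^k-\mu,d]=[w^k,\tilde d]+\rho_k-\rho_{k-1}-[\tilde d,\bar h_{k-1}]+[\bar h_k,d].$$

The last two terms are bounded by $K\|d\|(\|h_k\|+\|d\|)$. Therefore

$$\delta_k-(\rho_k-\rho_{k-1})\le[w^k,\tilde d]+K\|d\|^2.\tag{3.4}$$

(2) Define $M_k=k\delta_k+\frac14\|w^k\|^2$ and $L_k=M_k-s\rho_k$. By (3.4) and Lemma 3.2, there is $K_2$ such that, for $k>K_2$,

$$\begin{aligned}L_k-L_{k-1}&\le\delta_k-\frac{k-1}2\|d\|^2+\frac12\langle w^k,\tilde d\rangle-s(\rho_k-\rho_{k-1})\\&\le(1-s)\delta_k-\frac{k-K_2}2\|d\|^2+\sqrt{\frac{1-s}2}\,\|w^k\|\,\|d\|\\&\le(1-s)\Big(\delta_k+\frac{\|w^k\|^2}{4(k-K_2)}\Big).\end{aligned}\tag{3.5}$$

(3) We claim that, for every $l\ge1$,

$$\Gamma(\lambda^l)\le K\big(\Gamma(\mu)+l^{-s}\|\mu\|^2\big).\tag{3.6}$$

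This is clear if $\delta_l\le\Gamma(\mu)$. Otherwise $\delta_k>\Gamma(\mu)$ for all $k\le l$. For such $k$,

$$\|h_k\|^2\le4\Gamma(\lambda^k)+4\Gamma(\mu)\le12\delta_k,$$

and so $|\rho_k|\le Kk^{-1/2}M_k$. By (3.5), there is $k_0=k_0(N)$ such that

$$\tfrac12M_k\le L_k\le\Big(1+\frac{1-s}k+Kk^{-3/2}\Big)L_{k-1},\qquad k_0<k\le l.$$

Lemma 3.1 gives $\Gamma(\lambda^k)\le\frac12\|g\|^2$ and $\|\lambda^k\|\le\sqrt k\,\|g\|$. Thus $M_k+|L_k|\le K(\|g\|^2+\|\mu\|^2)$ for $1\le k\le\min\{k_0,l\}$. Multiplying the preceding inequalities, we get

$$l\delta_l\le M_l\le K(\|g\|^2+\|\mu\|^2)\,l^{1-s}.$$

As $\|g\|^2\le4\Gamma(\mu)+2N\|\mu\|^2$, this proves (3.6), and also $\gamma_0\le Km(1)$. Take the infimum over $\mu$. Since $\{\gamma_n\}$ is nonincreasing, Lemma 2.1(i) yields $\gamma_n\le Km(n^{-s})$, which implies (3.2).

(4) Let $N=2$. Substituting $\lambda_1^k-\mu_1=h_k-(\lambda_2^k-\mu_2)$ in (3.3), we find

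$$-2\Gamma(\mu)\le2\delta_k\le\|\lambda_2^{k-1}-\mu_2\|^2-\|\lambda_2^k-\mu_2\|^2.$$

Hence $\|\lambda_2^k-\mu_2\|^2\le\|\mu\|^2+2k\Gamma(\mu)$ for every $\mu$. Since $q_{n-1}+q_n=a-z_n$ is bounded, it follows that $\|q_n\|^2=O(n\,m(1/n))$.

For $n\ge3$, monotonicity gives $\langle z_{n-1}-z_n,z_n-z_{n-2}\rangle=\langle q_n-q_{n-2},z_n-z_{n-2}\rangle\ge0$. Thus $\|z_n-z_{n-1}\|\le\|z_{n-1}-z_{n-2}\|$. Summing Lemma 3.1 over $n/2<j\le n$, we obtain $\|z_n-z_{n-1}\|^2=O(m(1/n)/n)$. Finally, (2.1) and (3.1) give

$$f^*-f(z_n)=\gamma_n+\langle q_{n-1},z_n-z_{n-1}\rangle=O(m(1/n)).\qquad\square$$

*Remark 3.4.* Algorithm (1.3) is cyclic block minimization of $\Gamma$ [9]. For two blocks it is a forward-backward method, so the bound $O(1/n)$ in the presence of a multiplier is known; see Chambolle and Pock [6]. Step (4) follows the usual analysis of that method. For more blocks, estimates of the kind proved by Beck and Tetruashvili [4] involve the radius of a level set, which need not be finite here. The rates of Wang and Pong [15] require relative interior conditions and additional structure of the sets. For any number of *subspaces*, (1.3) is the method of cyclic projections, and Reich and Zalas [12] proved a squared error $O(1/n)$ under a condition equivalent to the existence of a multiplier. We show next that this last estimate does not extend to three convex sets.

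## 4. Three or more sets

We will prescribe the iterates and corrections first, and then take the sets to be convex hulls. This interpolation device is familiar from Taylor, Hendrickx, and Glineur [13]. The work lies in finding an infinite trajectory to which it applies.

Fix $N\ge3$ and $s>r_N$. Put $\kappa=\cot(\pi/N)>0$, so that $r_N^2=2/(2+\kappa^2)$, and let

$$\xi=\frac{r_N\kappa}4,\qquad G(u)=\operatorname{Re}\frac{1+\mathrm i\kappa}{1-\mathrm iu}=\frac{1-\kappa u}{1+u^2}.$$

Then

$$G'(u)=\frac{\kappa u^2-2u-\kappa}{(1+u^2)^2},\qquad G''(u)=\frac{-2\kappa u^3+6u^2+6\kappa u-2}{(1+u^2)^3}.$$

In particular, there is $t_*\in(0,1)$ such that

$$G(u)\ge\frac{\min\{1,\kappa\}}{1+|u|}\quad(u\le0),\qquad G'(\xi\log t)>0\quad(0<t\le t_*).\tag{4.1}$$

**LEMMA 4.1.** *There exist $p\in(0,1/2)$ with $1-2p<s$, and $\beta>0$, such that the function*

$$\Psi(t)=t^pG(\xi\log t)+\beta t^\nu,\qquad t>0,\quad\nu=p+\tfrac12,$$

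*satisfies $\Psi'(1)<0$, $\Psi''(1)=0$, $\Psi'''(1)>0$, and $\inf_{|t-1|\ge\delta}\Psi'(t)>\Psi'(1)$ for every $\delta>0$.*

*Proof.* Let $\psi_p(t)=t^pG(u)$, where $u=\xi\log t$. Then

$$t^{2-p}\psi_p''(t)=-p(1-p)G(u)-(1-2p)\xi G'(u)+\xi^2G''(u).\tag{4.2}$$

For $p_0=(1-r_N)/2$, we have $p_0(1-p_0)=2\xi^2$ and $(1-2p_0)\xi=4\xi^2/\kappa$. At $p=p_0$, the right side of (4.2) is therefore

$$\frac{2\xi^2u}{(1+u^2)^3}\Big\{4\kappa+\Big(\kappa u^2+u+\frac4\kappa\Big)+u^2\Big(\kappa u^2-3u+\frac4\kappa\Big)\Big\}.$$

Both quadratics have negative discriminant. Thus $\psi_{p_0}'$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$, and $\psi_{p_0}'''(1)>0$. Since $\psi_{p_0}'(t)\to0$ as $t\to\infty$, we also have $\psi_{p_0}'(1)<0$.

The number $\psi_p''(1)=-p(1-p)+(1-2p)\xi\kappa-2\xi^2$ is positive for $0<p<p_0$. For such $p$, define $\beta=\psi_p''(1)/(\nu(1-\nu))$, so that $\Psi''(1)=0$. As $p\uparrow p_0$, we have $\beta\to0$, and $\Psi\to\psi_{p_0}$ in $C^3$ on compact subsets of $(0,\infty)$. Moreover, $\Psi'>0$ on $(0,t_*]$ by (4.1), and $|\Psi'(t)|\le Kt^{p_0-1/2}$ for $t\ge1$, uniformly in $p$.

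Consequently, for $p$ close to $p_0$, the function $\Psi'$ has a positive second derivative on a fixed neighborhood of $1$. Outside that neighborhood, it exceeds the negative number $\Psi'(1)$ by a fixed amount. □

**LEMMA 4.2.** *There exist a separable real Hilbert space $X$ and vectors $v_n\in X$, with $v_n=0$ for $n\le0$, such that $q_n=v_n-v_{n-1}$ and $z_n=v_{n-N}-v_n$ satisfy*

$$z_n\to0,\qquad n^s\|z_n\|^2\to\infty,\qquad\|q_n\|\to\infty,\tag{4.3}$$

*and, for every $n>N$,*

$$\langle q_n,z_l-z_n\rangle\le0\qquad(l\ge1,\ l\equiv n\bmod N).\tag{4.4}$$

*Proof.* Take $p,\nu,\beta,\Psi$ from Lemma 4.1. Let $X$ be the direct sum of $\mathbb R$ and the complex space $L^2((0,\infty),e^{-y}dy)$, equipped with the real part of its inner product. For $t>0$, define

$$\Phi(t)(y)=\frac{t^{\,p-\mathrm i\xi y}}{\sqrt2\,s_N},\qquad\text{so that}\qquad\int_0^\infty\Phi(t)\overline{\Phi(t')}\,e^{-y}dy=\frac{(tt')^p}{2s_N^2\,(1-\mathrm i\xi\log(t'/t))}.$$

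With $\omega=e^{2\pi\mathrm i/N}$ and $T_n=T+n$, put

$$v_n=\Big(\sqrt{\beta/\nu}\,(T_n+\zeta)^\nu,\ \omega^n\Phi(T_n)\Big),\qquad n\ge1.$$

We will choose $\zeta\in\mathbb R$ first, and then a large $T>|\zeta|+1$.

(1) The first component of $z_n$ has modulus of exact order $n^{p-1/2}$. The second is $O(n^{p-1})$, because $\omega^N=1$ and $\|\Phi'(t)\|=Kt^{p-1}$. Since $\omega\ne1$, $\|q_n\|$ has exact order $n^p$. This proves (4.3).

(2) Fix $n>N$ and let $h=1/T_n$. For $l\ge1$ with $l\equiv n$, direct calculation gives

$$\langle q_n,v_l\rangle=T_n^{2p}\,\Psi_h(hT_l),\tag{4.5}$$

where

$$\begin{aligned}\Psi_h(t)={}&\frac{t^p}{2s_N^2}\operatorname{Re}\Big\{\frac1{1-\mathrm i\xi\log t}-\frac{\bar\omega\,(1-h)^p}{1-\mathrm i\xi\log(t/(1-h))}\Big\}\\&+\beta\,\frac{(1+\zeta h)^\nu-(1+\zeta h-h)^\nu}{\nu h}\,(t+\zeta h)^\nu.\end{aligned}\tag{4.6}$$

This expression extends smoothly to $h=0$. Since $1-\bar\omega=2s_N^2(1+\mathrm i\kappa)$, we have $\Psi_0=\Psi$.

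By the implicit function theorem, $\Psi_h''$ has a zero $t(h)$, smooth in $h$, with $t(0)=1$. The derivative of $\Psi_h''(1)$ with respect to $h$ at $h=0$ is an affine function of $\zeta$, with slope $\beta\nu(\nu-1)(2\nu-3)\ne0$. We can therefore fix $\zeta$ so that

$$t(h)=1-\tfrac12Nh+O(h^2).\tag{4.7}$$

(3) We next control $\Psi_h$ on the whole range $t>|\zeta|h$, which contains all the points $hT_l$. With $u=\xi\log t$, the first term of (4.6) equals $t^p(G(u)+R_h(u))$, where

$$|R_h(u)|+|R_h'(u)|\le\frac{Kh}{1+|u|}.$$

The second term is positive and increasing. By (4.1), for small $h$ we thus have

$$\Psi_h>0\ \text{ on }(|\zeta|h,1],\qquad\Psi_h'>0\ \text{ on }(|\zeta|h,t_*].\tag{4.8}$$

Also, $\Psi_h'\to\Psi'$ uniformly on $[t_*,\infty)$ as $h\to0$.

Choose $\delta\in(0,1)$ with $\Psi'''>0$ on $J=[1-\delta,1+\delta]$. Then choose $\ell<0$ strictly between $\Psi'(1)$ and $\inf_{|t-1|\ge\delta/2}\Psi'(t)$. For all small $h$, we have $2Nh<\delta$ and:

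- $\Psi_h'$ is convex on $J$;
- $\Psi_h'<\ell$ on $[1-Nh,1]$;
- $\Psi_h'(t)>\ell$ whenever $t>|\zeta|h$ and $|t-1|\ge\delta/2$.

(4) Let $I_j=[1+(j-1)Nh,\,1+jNh]$ and $F(j)=\int_{I_j}\Psi_h'(t)\,dt$. If $l=n+jN>N$, then (4.5) gives

$$\langle q_n,z_l\rangle=-T_n^{2p}F(j).$$

So we have to show that $F(j)\ge F(0)$. If $I_j\not\subset J$, then $I_j$ misses $(1-\delta/2,1+\delta/2)$, and $F(j)>Nh\ell>F(0)$.

On the indices with $I_j\subset J$, the sequence $F(j)$ is convex. By (4.7), the minimum point of $\Psi_h'$ in $J$ is within $O(h^2)$ of the midpoint of $I_0$. Taylor's formula therefore gives

$$F(\pm1)-F(0)=\tfrac12\Psi'''(1)(Nh)^3+O(h^4)>0$$

for small $h$. Hence $F(j)\ge F(0)$ for these indices as well.

If $l\le N$, then $z_l=-v_l$. By (4.5), (4.8), and $F(0)<0$, we get $\langle q_n,z_l\rangle<0<\langle q_n,z_n\rangle$.

Since $h\le1/T$, one sufficiently large $T$ ensures (4.4) for all $n>N$. □

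We are ready for the main result.

**THEOREM 4.3.** *Let $H$ be infinite dimensional, $N\ge3$, and $s>r_N$. For any $A$, $b$, and $\varepsilon>0$, there exist compact convex sets $C_1,\dots,C_N$, with $C\ne\emptyset$ and $a\notin C$, such that*

(i) *$x_\varepsilon$ minimizes $f$ over $C_N$ alone, so $(0,\dots,0,g)$ is a Lagrange multiplier;*

(ii) *Dykstra's algorithm (1.3) satisfies*

$$n^s\|z_n-x_\varepsilon\|^2\to\infty,\qquad n^s\big(f(z_n)-f^*\big)\to\infty,\qquad\|q_n\|\to\infty;$$

(iii) *for $c\varepsilon>1/2$ and every $x_0$, iteration (1.2) satisfies $\|x_n-x_\varepsilon\|^2+|f(x_n)-f^*|=O(1/n)$.*

*Proof.* Lemma 4.2 does not cover the first cycle. We repair this with two more coordinates.

(1) In $\mathbb R^2$, let $\eta=1/(4N)$ and $a'=(1,0)$. Put $q_n'=0$ for $n\le0$, and

$$q_n'=(\eta,-\eta)\quad(1\le n<N),\qquad q_N'=\big(1-(N-1)\eta,\ (N-2)\eta\big).$$

For $n>N$, put $q_n'=a'$ if $N$ divides $n$, and $q_n'=0$ otherwise. The points $z_n'=a'-\sum_{j=n-N+1}^nq_j'$ are

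$$z_i'=(1-i\eta,\ i\eta),\quad z_{N+i}'=(i\eta,\ (1-i)\eta)\quad(0\le i<N),\qquad z_n'=0\quad(n\ge2N).$$

For $n>N$, these sequences satisfy (4.4) with equality. For $1\le n<N$,

$$\langle q_n',z_n'\rangle=\eta(1-2n\eta)>\eta/2>(2n-1)\eta^2=\langle q_n',z_{N+n}'\rangle,$$

while $\langle q_N',z_N'\rangle=(N-2)\eta^2>0$. Hence there is $\eta_0>0$ such that $\langle q_n',z_l'-z_n'\rangle\le-\eta_0$ whenever $1\le n\le N$, $l>n$, and $l\equiv n$.

(2) Take $q_n,z_n$ from Lemma 4.2, and define in $X\oplus\mathbb R^2$

$$\hat a=(0,Ra'),\qquad\hat q_n=(q_n,Rq_n'),\qquad\hat z_n=(z_n,Rz_n').$$

Since $\{z_l\}$ is bounded, step (1) allows us to choose $R>0$ so large that the new sequences satisfy (4.4) for every $n\ge1$. Also $\hat z_0=\hat a$, $\hat q_n=0$ for $n\le0$, and

$$\hat z_{n-1}+\hat q_{n-N}=\hat z_n+\hat q_n.$$

Let $C_i$ be the closed convex hull of $\{\hat z_n:n\ge1,\ n\equiv i\}$. As $\hat z_n\to0$, each $C_i$ is compact and contains $0$. Inequality (4.4) says that $\hat z_n$ is the projection of $\hat z_n+\hat q_n$ onto $C_n$. Thus $\hat z_n$ and $\hat q_n$ are exactly the iterates and corrections of Dykstra's algorithm started at $\hat a$.

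(3) The set $C_N$ is orthogonal to $\hat a\neq0$. Hence $0$ is the point nearest to $\hat a$ both in $C_N$ and in $C$. For $n\ge2N$, we also have $\|\hat z_n-\hat a\|^2-\|\hat a\|^2=\|\hat z_n\|^2$.

Embed $X\oplus\mathbb R^2$ isometrically in $(H,\langle B\cdot,\cdot\rangle)$, and translate the sets and iterates so that $\hat a$ becomes $a$. Since $f(x)$ differs from $\frac12\langle B(x-a),x-a\rangle$ by a constant, (i) follows, and (4.3) gives (ii). Part (iii) follows from (i), Lemma 2.1(i), and Theorem 2.2(i). □

Combining Theorems 2.2, 3.3, and 4.3, we obtain the answer to our question.

**COROLLARY 4.4.** *Let $H$ be infinite dimensional, and fix $A$, $b$, $\varepsilon$, and $N\ge2$.*

(i) *Let $c\varepsilon>1$. There exist sets $C_1,\dots,C_N$, with $C\ne\emptyset$ and $a\notin C$, for which $|f(x_n)-f^*|=o(|f(z_n)-f^*|)$ if and only if $N\ge3$.*

(ii) *For $N\ge3$, let $\theta_N$ be the supremum of the numbers $s$ such that $\|z_n-x_\varepsilon\|^2=O(n^{-s})$ whenever a Lagrange multiplier exists. Then*

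$$\sin\frac\pi N\le\theta_N\le r_N<\min\Big\{1,\ \sqrt2\sin\frac\pi N\Big\}.$$

*In particular, $\sqrt{3/4}\le\theta_3\le\sqrt{6/7}$, and $\theta_N$ is of order $1/N$.*

*Remark 4.5.* Theorem 4.3 also shows that cyclic minimization of a convex function over three blocks may produce iterates tending to infinity in norm, although a minimizer exists.

It has a finite-dimensional consequence too. Take $B=I$, fix $n\ge N$, and replace $C_i$ by the convex hull of $x_\varepsilon$ and the points $z_l$ with $1\le l\le n$ and $l\equiv i$. The solution, the multiplier $\mu$, and the first $n$ iterates are unchanged. Hence, for $s>r_N$, no estimate $\|z_n-x_\varepsilon\|^2\le K\|\mu\|^2n^{-s}$ with $K$ depending only on $N$ holds for all polytopes in Euclidean spaces.

*Remark 4.6.* We have not determined the exact value of $\theta_N$. For $N=2$, our comparison on individual problems concerns objective values; for norm errors we have proved only a common upper bound. Finally, the dimension in Remark 4.5 grows with $n$. If $H$ is finite dimensional and a Lagrange multiplier exists, must Dykstra's algorithm satisfy $\|z_n-x_\varepsilon\|^2=O(1/n)$?
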